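\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ini}{in}
\begin{document}

\title{The Trade-off Between Domain and Map in\\ Parametrizations of Copositive Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose the copositive univariate polynomials of degree $d$ are parametrized almost bijectively, on a domain described by inequalities of degree $p$. We prove that the least possible degree of the map has order $\lceil d/p\rceil$. For $p=1$ it is exactly $d$, so the map of Hong and Nance has optimal degree. If both degrees stay bounded, then some fibres must contain $2^{(1/2-o(1))d}$ points, and this exponent is sharp.
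\end{abstract}

\section{Introduction \& Background}

A real polynomial is \emph{copositive} if it is nonnegative on $[0,\infty)$. Hong and Nance \cite{HN} gave a polynomial map from the orthant onto the monic copositive polynomials of degree $d$ which is injective outside a null set. They remark informally that a simple domain tends to require a complicated map, and conversely. We ask whether there is a law behind this remark. There is one: the two degrees are inversely proportional, up to constant factors.

Earlier work on such parametrizations concerns their existence. Cylindrical decomposition gives piecewise parametrizations of arbitrary semialgebraic sets \cite{GRS}, and $3\times3$ copositive matrices are treated in \cite{HN2}. In one variable there is also the unique representation of Karlin and Shapley \cite{KS}, whose algorithmic side was recently studied in \cite{BDT}. For the identity map, the degree of the domain is bounded below because the discriminant lies on the boundary (see \cite{Nie}). We know of no earlier degree bound that applies to all maps and all domains.

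Our lower bounds combine two known techniques. One is Br\"ocker's method of counting the orderings in a fan \cite{ABR}. The other is Strassen's use of B\'ezout's theorem on the elementary symmetric functions \cite{Str}. Our constructions start from the Karlin--Shapley representation.

\section{Problem}

Throughout, $d\ge2$, $k=\lfloor d/2\rfloor$ and $l=\lceil d/2\rceil$. We identify a monic polynomial $x^d+a_{d-1}x^{d-1}+\dots+a_0$ with the point $a\in\R^d$, and write $\C_d$ for the set of copositive ones. The following definition is generous, which makes the lower bounds stronger.

\begin{definition}[Parametrization]
A \emph{parametrization} of $\C_d$ consists of a semialgebraic set $\Omega\subseteq\R^d$ and a rational map $\Phi=(P_0/Q,\dots,P_{d-1}/Q)$, such that almost every $f\in\C_d$ has a preimage in $\Omega$ and almost every $f\notin\C_d$ has none. Points with $Q=0$ are ignored. The \emph{multiplicity} $\mu$ is the least integer such that almost every $f$ has at most $\mu$ preimages in $\Omega$. The parametrization is \emph{almost bijective} if $\mu=1$.
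\end{definition}

\begin{definition}[Degrees]
Let $p,q\ge1$. The domain has \emph{degree at most $p$} if it is a Boolean combination of finitely many polynomial inequalities of degree at most $p$. The map has \emph{degree at most $q$} if $Q$ and all $P_i$ can be chosen of total degree at most $q$. The \emph{algebraic degree} $\delta$ of $\Phi$ is the number of complex preimages of a generic point.
\end{definition}

No limit is placed on the number of inequalities. For instance, every finite union of polyhedra has degree $1$.

\begin{example}[Three Parametrizations]
The map of \cite{HN} is given on $\R^d_{\ge0}$ by $\Phi_0=1$, $\Phi_1=x+t_0$ and
\[
\Phi_d=(x-t_{d-2})^2\,\Phi_{d-2}+t_{d-1}x .
\]
It has $p=1$, $q=d$ and $\mu=1$. The identity map on $\C_d$ has $q=1$ and $\mu=1$, but its domain needs the discriminant, of degree $2d-2$. Finally, Lemma \ref{lem:quad} gives a parametrization with $p=1$ and $q=2$ which is far from injective.
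\end{example}

\begin{problem}[Main Problem]
Determine $q(d,p)$, the least degree of the map in an almost bijective parametrization of $\C_d$ whose domain has degree at most $p$. How much can be gained by allowing $\mu>1$?
\end{problem}

\section{Main Results}

Near a polynomial with $k$ positive double roots, $\C_d$ is bounded by $k$ walls, one for each double root. All of them lie on the same irreducible hypersurface. An injective parametrization has to tell these walls apart, and so it has to put the double roots in order. That is an algebraic problem of degree $k!$, whose cost must be shared by the domain and the map. This picture suggests our main theorem.

\begin{theorem}[Main Result]\label{thm:main}
For all $d\ge2$ and $p\ge1$,
\[
\frac{d}{3p}<q(d,p)\le3\left\lceil\frac dp\right\rceil+1,
\qquad\text{and}\qquad q(d,1)=d .
\]
The upper bounds are achieved by polynomial maps that send the domain exactly onto $\C_d$ and are injective outside a null set.
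\end{theorem}

In particular, no rational map on any finite union of polyhedra improves on the degree of $\Phi_d$. The obstruction survives even when the fibres are allowed to be very large.

\begin{theorem}[Allowing Multiplicity]\label{thm:mult}
Consider a parametrization of $\C_d$ with degrees at most $p,q$ and multiplicity $\mu$. Let $j=\min(k,\lfloor\log_2\mu\rfloor)$. Then
\begin{equation}\label{eq:main}
p^{\,k-j}\,q^{\,l+j}\,(2d)^j\ \ge\ 2^k\,l!\,.
\end{equation}
Consequently, as $d\to\infty$:
\begin{enumerate}
\item[(a)] if $\log\mu=O(d/\log d)$, then $pq$ is at least a positive constant times $d$;
\item[(b)] if $pq=d^{o(1)}$, then $\mu\ge2^{(1/2-o(1))d}$.
\end{enumerate}
Part (b) is sharp, since a quadratic map on the orthant has $\mu\le2^k$.
\end{theorem}

A second trade-off involves the cost of inverting the map. Call a set \emph{basic} if it is defined by a conjunction of polynomial sign conditions, of any number and any degrees.

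\begin{theorem}[Inverting the Map]\label{thm:inv}
If the domain of a parametrization of $\C_d$ is a union of $m$ basic sets, then
\[
m\,\delta\ge(3/2)^k .
\]
The map $\Phi_d$ has $\delta=d!!=d(d-2)(d-4)\cdots$, whereas there is an almost bijective polynomial map of degree $d$ on the orthant with $\delta\le2^{d-1}$.
\end{theorem}

So the least algebraic degree on the orthant is $2^{\Theta(d)}$, and in this respect $\Phi_d$ is far from optimal. For the identity map, the theorem says that every quantifier-free description of $\C_d$ in disjunctive normal form has at least $(3/2)^k$ disjuncts. Substituting $f(x^2)$ gives the same bound for nonnegativity on $\R$ in degree $2d$.

The proofs have three steps.
\begin{enumerate}
\item Lift a polynomial with $k$ almost double roots through the parametrization (Section \ref{sec:lift}).
\item Extract degree bounds from the lift (Section \ref{sec:lower}).
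\item Construct matching parametrizations (Section \ref{sec:upper}).
\end{enumerate}
We assemble the three theorems in Section \ref{sec:combo}.

\section{Lifting a Degenerate Polynomial}\label{sec:lift}

The map may have poles, contract faces, or approach the boundary of $\C_d$ only at infinity. Valuations let us handle all these cases at once. We work in the field of iterated Laurent series
\[
K=\R((u_1))\cdots((u_l))((\eps_1))\cdots((\eps_k)).
\]
Its natural valuation $w$ is henselian, with residue field $\R$ and lexicographically ordered value group $\mathbb Z^d$. Each variable is infinitesimal with respect to the earlier ones. Let $\nu$ be the coarser valuation that records only the exponents of $\eps_1,\dots,\eps_k$. Thus $\nu$ is trivial on $\R(u)=\R(u_1,\dots,u_l)$, and $0<\nu(\eps_1)<\dots<\nu(\eps_k)$. Both valuations extend uniquely to algebraic extensions of $K$. A bar denotes the residue for $\nu$.

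We regard an ordering of a field $L$ as a sign character $L^\times\to\{\pm1\}$. If $L$ is a finite extension of $K$, then $w(L^\times)\cong\mathbb Z^d$ and $\nu(L^\times)\cong\mathbb Z^k$. If $L$ has an ordering $\tau$, then its residue field for $w$ is $\R$. The Baer--Krull theorem for henselian fields \cite{EP} then says that the orderings of $L$ are exactly
\begin{equation}\label{eq:BK}
\tau\cdot(\chi\circ w),\qquad\chi\in\operatorname{Hom}\big(w(L^\times),\{\pm1\}\big).
\end{equation}
In particular $K$ has $2^d$ orderings, one for each choice of signs of the variables.

\begin{definition}[Test Polynomial]
Let
\[
f_*=(x-u_l)^{l-k}\prod_{i=1}^k\big((x-u_i)^2+\eps_i\big)\in K[x].
\]
An ordering of $K$ is \emph{good} if $f_*$ is copositive over the corresponding real closure.
\end{definition}

The $d$ variables are algebraic over the field generated by the coefficients of $f_*$. Hence these coefficients are algebraically independent over $\R$, and we identify the field that they generate with $\R(a)$.

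\begin{lemma}[Good Orderings]\label{lem:good}
An ordering is good if and only if $\eps_i>0$ or $u_i<0$ for each $i\le k$, and also $u_l<0$ when $d$ is odd. In particular there are $3^k$ good orderings.
\end{lemma}

\begin{proof}
The roots of $f_*$ are $u_i\pm\sqrt{-\eps_i}$ for $i\le k$, together with $u_l$ when $d$ is odd. They are simple, so $f_*$ is copositive exactly when none of them is real and positive. Now use that $|\eps_i|<u_i^2$ in every ordering.
\end{proof}

The next lemma is the algebraic form of putting the double roots in order.

\begin{lemma}[Ordering the Double Roots]\label{lem:label}
The residue field of $\nu$ on $\R(a)$ contains $\R(u)$. Moreover, there are $\Delta_0,\dots,\Delta_{k-1}\in\R[a]$ of degree less than $2d$ whose values under $\nu$ are linearly independent over $\mathbb Q$.
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_d$ be the roots of $f_*$. For $0\le n\le k$ consider the sum
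\[
S_n(x)=\sum_{|I|=n}\ \prod_{i\in I}(x-\xi_i)\prod_{\substack{i<i'\\ i,i'\notin I}}(\xi_i-\xi_{i'})^2 ,
\]
taken over subsets $I\subseteq\{1,\dots,d\}$. By symmetry $S_n\in\R[a][x]$. Its coefficient $\Delta_n$ of $x^n$ is the classical subdiscriminant. It has degree at most $2d-2$ in each root, and hence total degree at most $2d-2$ in $a$.

The squared difference of the two roots $u_i\pm\sqrt{-\eps_i}$ is $-4\eps_i$. All other differences of roots have value $0$. So the value of the second product is the sum of $\nu(\eps_i)$ over the pairs that $I$ misses. It is least exactly when $I$ takes one root from each of the last $n$ pairs. After division by $\eps_1\cdots\eps_{k-n}$, these $2^n$ products all have the same nonzero residue, so they do not cancel. Therefore
\[
\nu(\Delta_n)=\nu(\eps_1)+\dots+\nu(\eps_{k-n}),
\qquad
\overline{S_n/\Delta_n}=\prod_{i=k-n+1}^{k}(x-u_i).
\]
The first formula gives the independence. The second, for $n=1,\dots,k$, shows that $u_k,\dots,u_1$ lie in the residue field. When $d$ is odd we recover $u_l$ from $\bar a_{d-1}$.
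\end{proof}

Now fix a parametrization $(\Omega,\Phi)$, with coordinates $t=(t_1,\dots,t_d)$ on the domain. Let $G$ be the finite set of nonzero polynomials used to describe $\Omega$. The map $\Phi$ is dominant, so it makes $\R(t)$ an extension of $\R(a)$ of degree $\delta$. Thus
\[
\R(t)\otimes_{\R(a)}K=L_1\times\dots\times L_e,\qquad 1\le e\le\delta,
\]
where each $L_i$ is a finite extension of $K$. Each $L_i$ contains a copy of $\R(t)$ in which $\Phi(t)=f_*$.

\begin{definition}[Lift]
A \emph{lift} is a pair $(i,\tau)$, where $\tau$ is an ordering of $L_i$ in which $t$ satisfies the formula describing $\Omega$.
\end{definition}

\begin{lemma}[Counting Lifts]\label{lem:lifts}
A good ordering of $K$ is the restriction of at least $1$ and at most $\mu$ lifts. No other ordering of $K$ is the restriction of a lift.
\end{lemma}

\begin{proof}
A semialgebraic null set lies in a hypersurface. So there is a nonzero $E\in\R[a]$ such that every real $f$ with $E(f)\ne0$ has between $1$ and $\mu$ preimages in $\Omega$ if it is copositive, and none otherwise. By the Tarski--Seidenberg principle \cite{BCR}, the same holds over the real closure $R$ of $K$ at any ordering $\sigma$. It applies to $f_*$, because $E(f_*)\ne0$.

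Any preimage of $f_*$ in $R^d$ has algebraically independent coordinates over $\R$. Hence these preimages correspond bijectively to $K$-embeddings of the fields $L_i$ into $R$. By Artin--Schreier theory, such embeddings correspond bijectively to orderings of the $L_i$ extending $\sigma$. The preimages that satisfy the formula for $\Omega$ correspond to the lifts.
\end{proof}

Here is where injectivity enters. Small fibres force many of the inequalities of the domain to be active at once.

\begin{lemma}[Independent Inequalities]\label{lem:indep}
Let $j=\min(k,\lfloor\log_2\mu\rfloor)$.
\begin{enumerate}
\item[(i)] In some $L_i$, there are $k-j$ members of $G$ with $\mathbb Q$-independent values under $\nu$.
\item[(ii)] If $\mu=1$, then in some $L_i$ there are $d$ members of $G$ with $\mathbb Q$-independent values under $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $j<k$, so that $\mu<2^{j+1}$. Consider the lifts in which $u_1,\dots,u_k>0$, and $u_l<0$ if $d$ is odd. Exactly one good ordering has these signs. So the number $N$ of such lifts satisfies $1\le N<2^{j+1}$.

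Let $\rho_i$ be the dimension of the span of $\nu(G)$ in $\nu(L_i^\times)/2\nu(L_i^\times)\cong\mathbb F_2^k$. The characters $\chi:\nu(L_i^\times)\to\{\pm1\}$ that are trivial on $\nu(G)$ form a group of order $2^{k-\rho_i}$. By \eqref{eq:BK}, this group acts freely on the orderings of $L_i$ through $\tau\mapsto\tau\cdot(\chi\circ\nu)$. The action preserves the signs of all members of $G$ and of $u_1,\dots,u_l$. Hence $L_i$ contributes a multiple of $2^{k-\rho_i}$ to $N$. Since $2^{j+1}$ does not divide $N$, some $\rho_i$ is at least $k-j$. Elements of a lattice that are independent modulo $2$ are independent over $\mathbb Q$.

(ii) The total number of lifts is $3^k$, so some $L_i$ has an odd number of them. Suppose $w(G)$ does not span $w(L_i^\times)$ modulo $2$. Then some nontrivial character $\chi$ is trivial on $w(G)$, and $\tau\mapsto\tau\cdot(\chi\circ w)$ pairs off the lifts in $L_i$. This is a contradiction.
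\end{proof}

\section{Bounding the Map and the Domain}\label{sec:lower}

We keep the parametrization fixed, and assume that its degrees are at most $p$ and $q$. Note that
\[
\bar f_*=(x-u_l)^{l-k}\prod_{i=1}^k(x-u_i)^2 .
\]

\begin{lemma}[Degree Inequality]\label{lem:bezout}
Inequality \eqref{eq:main} holds.
\end{lemma}

\begin{proof}
Restrict $\nu$ to the copy of $\R(t)$ in the field given by Lemma \ref{lem:indep}(i). By Lemma \ref{lem:label}, we can add $j$ of the $\Delta_n$ to the $k-j$ members of $G$ found there, and obtain $y_1,\dots,y_k\in\R(t)$ with $\mathbb Q$-independent values. Put $b_i=f_*(i)\in\R(t)$ for $i=1,\dots,l$. We will estimate the degree of $\R(t)$ over $M=\R(y,b)$ in two ways.

First we claim that the residues $\bar b_i=\bar f_*(i)$ are algebraically independent over $\R$, and that
\begin{equation}\label{eq:res}
[\R(u):\R(\bar b)]=2^k\,l!\,.
\end{equation}
Homogenize $\bar f_*$ in $x$ and in each $u_i$, and evaluate it at $x=1,\dots,l,\infty$. A form with at most $l$ distinct zeros cannot vanish at all of these points. So we obtain a morphism $(\mathbb P^1)^l\to\mathbb P^l$ extending $u\mapsto\bar b$. It has degree $2$ in each of $k$ factors, and degree $1$ in the remaining factor if there is one. The top self-intersection of this class is $2^kl!$, which proves the claim.

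Consider a nonzero formal polynomial $\sum_\alpha c_\alpha(b)y^\alpha$. By the claim, each nonzero $c_\alpha(b)$ has value $0$. So the terms have distinct values, and the term of least value determines the value of the sum. It follows that the $d$ elements $y,b$ are algebraically independent, and that the residue field of $M$ is $\R(\bar b)$. The residue field of $\R(t)$ contains $\R(u)$ by Lemma \ref{lem:label}. A residue degree never exceeds the field degree, so \eqref{eq:res} gives
\[
[\R(t):M]\ge2^k\,l!\,.
\]

On the other hand, $[\R(t):M]$ is the number of points in a generic complex fibre of $t\mapsto(y,b)$. After clearing denominators, these points are isolated solutions of $d$ polynomial equations. Of these, $k-j$ have degree at most $p$, another $j$ have degree at most $2dq$, and $l$ have degree at most $q$. B\'ezout's theorem gives $[\R(t):M]\le p^{k-j}(2dq)^jq^l$.
\end{proof}

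For polyhedral domains we can replace B\'ezout's theorem by an exact argument.

\begin{lemma}[Polyhedral Domains]\label{lem:poly}
If $p=1$ and $\mu=1$, then $q\ge d$.
\end{lemma}

\begin{proof}
Work in the field given by Lemma \ref{lem:indep}(ii), and let $g_1,\dots,g_d\in G$ have independent values under $w$. Distinct monomials in the $g_i$ have distinct values, so the $g_i$ are algebraically independent. They have degree $1$, so after an affine change of coordinates $t_i=g_i$. This change does not affect $q$.

For nonzero $P\in\R[t]$, the value $w(P)$ is now the least $w$-value of a monomial of $P$. The same therefore holds for the coarsening $\nu$. Let $\ini P$ be the sum of the terms of $P$ with least $\nu$-value. Then $\ini(PP')=\ini P\cdot\ini P'$, and the rule
\[
\iota\big(\overline{P/P'}\big)=\frac{\ini P}{\ini P'}\qquad\text{for }\nu(P)=\nu(P')
\]
defines an $\R$-embedding $\iota$ of the residue field of $\R(t)$ into $\R(t)$.

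The coefficients $P_n/Q$ of $f_*$ have nonnegative value. Hence
\[
H:=\ini Q\cdot\iota(\bar f_*)=\ini Q\cdot x^d+\sum_{\nu(P_n)=\nu(Q)}\ini P_n\cdot x^n
\]
lies in $\R[t][x]$ and has degree at most $q$ in $t$. By Lemma \ref{lem:label}, $H$ splits into linear factors over $\R(t)$, with roots $\iota(u_i)$. None of these roots is constant, because $u_i$ is transcendental over $\R$. By Gauss's lemma, $H$ is a multiple in $\R[t][x]$ of a product of $d$ factors $\alpha x-\beta$, where $\alpha,\beta\in\R[t]$ are coprime and not both constant. Each factor has degree at least $1$ in $t$, so $q\ge d$.
\end{proof}

\begin{lemma}[Covering by Cosets]\label{lem:cover}
If $\Omega$ is a union of $m$ basic sets, then $m\delta\ge(3/2)^k$.
\end{lemma}

\begin{proof}
To each lift assign the signs of $(u_1,\eps_1),\dots,(u_k,\eps_k)$. By Lemmas \ref{lem:good} and \ref{lem:lifts}, the resulting sign vectors fill the set $T^k$, where $T\subset\{\pm1\}^2$ has three elements.

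Fix one field $L_i$ and one basic set. A nonzero polynomial in $t$ is nonzero in $L_i$, so each defining condition either prescribes a sign, always holds, or never holds. By \eqref{eq:BK}, the orderings that satisfy all the conditions form a coset of a group of characters, or there are none. Their sign vectors thus form a coset in $\{\pm1\}^{2k}$ that is contained in $T^k$. Its projection to each factor is a coset inside $T$, and so has at most two elements. Hence the coset has at most $2^k$ elements. At most $m\delta$ such cosets cover $T^k$.
\end{proof}

\section{Constructing Parametrizations}\label{sec:upper}

We begin with the classical factorization on which all three constructions rest. Write a real monic polynomial $h$ of degree $d$ as $h(y)=h_0(-y^2)+y\,h_1(-y^2)$, and put
\[
\mathcal N(h)=h_0(x)^2+x\,h_1(x)^2\in\C_d,
\qquad\text{so that}\qquad
\mathcal N(h)(-y^2)=h(y)h(-y).
\]
Let $\C_d^+$ be the set of $f\in\C_d$ that are positive on $[0,\infty)$. For $f\in\C_d^+$, the polynomial $f(-y^2)$ has no root on the imaginary axis. So there is exactly one $h$ with $\mathcal N(h)=f$ that is \emph{stable}, meaning that all its roots have negative real part. Conversely, $\mathcal N$ sends stable polynomials into $\C_d^+$. The roots of $h$, and hence its coefficients, stay bounded when $\mathcal N(h)$ does.

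\begin{lemma}[Quadratic Map]\label{lem:quad}
The quadratic map $\mathcal N$ sends the orthant of monic polynomials with nonnegative coefficients onto $\C_d$, with multiplicity at most $2^k$.
\end{lemma}

\begin{proof}
Stable polynomials have positive coefficients, so the image contains $\C_d^+$. It is closed by the boundedness above, so it equals $\C_d$. Let $f\in\C_d^+$ have simple roots. A preimage $h$ takes one root from each pair $\pm y$ of roots of $f(-y^2)$. From a real pair it must take the negative root, since $h$ has no positive root. The nonreal roots form at most $k$ quadruples $\pm y,\pm\bar y$. Each quadruple offers two choices, because $h$ is real.
\end{proof}

Let $Z=\{(z,c):0<z_1<\dots<z_{d-1},\ c>0\}$, and define
\[
A=\prod_{i\text{ odd}}(x-z_i),\qquad B=\prod_{i\text{ even}}(x-z_i),\qquad
\Theta(z,c)=\begin{cases}A^2+c\,xB^2&d\text{ even},\\ xB^2+c\,A^2&d\text{ odd}.\end{cases}
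\]

\begin{lemma}[Karlin--Shapley \cite{KS}]\label{lem:KS}
The map $\Theta$ sends $Z$ bijectively onto $\C_d^+$, and sends the closure of $Z$ onto $\C_d$. The pair $(z,c)\in Z$ stays bounded when $\Theta(z,c)$ does.
\end{lemma}

\begin{proof}
By the Hermite--Biehler theorem \cite[Ch.~XV]{Gan}, $h$ is stable exactly when, for some $(z,c)\in Z$, the pair $(h_0,h_1)$ equals $(\pm A,\pm\sqrt c\,B)$ for even $d$, or $(\pm\sqrt c\,A,\pm B)$ for odd $d$. The signs are those that make $h_0(0)$ and $h_1(0)$ positive. This gives the bijection. If $h$ is bounded, then so is $c$. So is $z_{d-1}$, which is a root of whichever of $h_0,h_1$ has leading coefficient $\pm1$. Passing to limits gives the statement about the closure.
\end{proof}

To trade degree between the map and the domain, we cut the list $z_1,\dots,z_{d-1}$ into blocks and use symmetric functions inside each block. We need Hermite's criterion \cite{KN}. Let $U,V$ be real and monic with $\deg U-\deg V\in\{0,1\}$. Their \emph{Bezoutian} is the coefficient matrix of
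\[
\frac{U(x)V(y)-U(y)V(x)}{x-y},
\]
which is symmetric of size $\deg U$. It is positive definite exactly when the roots of $UV$ are real and simple, and belong alternately to $U$ and $V$, with the largest belonging to $U$.

\begin{lemma}[Block Parametrization]\label{lem:block}
For each $p\ge1$ there is a domain $\Omega$ of degree at most $p$, and a polynomial map of degree at most $3\lceil d/p\rceil+1$, which sends $\Omega$ onto $\C_d$ and is injective outside a null set.
\end{lemma}

\begin{proof}
Let $s$ be the odd member of $\{p,p+1\}$, and let $r=\lceil d/s\rceil\le\lceil d/p\rceil$. Put $\zeta_0=0$, and $\zeta_n=z_{ns}$ for $1\le n<r$. For $1\le n\le r$, the $n$th block consists of the $z_i$ with $(n-1)s<i<ns$ and $i\le d-1$. Let $U_n$ be the monic polynomial whose roots are the last, third last, and so on, of this block. Let $V_n$ be the monic polynomial whose roots are the others. Both have degree at most $(s-1)/2\le p/2$.

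Our $d$ parameters are $c,\zeta_1,\dots,\zeta_{r-1}$ and the non-leading coefficients of all $U_n$ and $V_n$. The polynomial $A$ is the product of one of $U_n,V_n$ for each $n$, and of the factors $x-\zeta_n$ with $n$ odd. The polynomial $B$ is the product of the remaining factors. Each of $A,B$ thus has degree at most $r+\lceil(r-1)/2\rceil\le3r/2$ in the parameters. So $\Theta$ becomes a polynomial map of degree at most $3r+1$.

Define $\Omega$ by the following conditions, where $W$ ranges over $U_n,V_n$ and $0\le i<\deg W$.
\begin{enumerate}
\item $c\ge0$, and $\zeta_{n-1}\le\zeta_n$ for $1\le n<r$.
\item All principal minors of the Bezoutian of $U_n,V_n$ are nonnegative.
\item $(-1)^{\deg W-i}\,W^{(i)}(\zeta_{n-1})\ge0$, and also $W^{(i)}(\zeta_n)\ge0$ if $n<r$.
\end{enumerate}
The entries of a Bezoutian have degree at most $2$, so its minors have degree at most $2\deg U_n\le p$. The other conditions have degree at most $\max(1,p/2)$.

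Parameters coming from $Z$ satisfy all the conditions strictly. Conversely, suppose that all the conditions hold strictly. By Hermite's criterion, the roots of $U_n,V_n$ are real and alternate in the required way. By Taylor's formula and condition 3, they exceed $\zeta_{n-1}$, and they are less than $\zeta_n$ if $n<r$. So the parameters come from $Z$.

By Lemma \ref{lem:KS}, the map is therefore injective on $\Omega$ outside finitely many hypersurfaces. Since $\Omega$ is closed, it contains the parameters of every point of the closure of $Z$, so the image contains $\C_d$. The image lies in $\C_d$ because $c\ge0$.
\end{proof}

\begin{example}[Two Blocks]
For $d=10$ and $p=4$ the blocks are $z_1,\dots,z_4$ and $z_6,\dots,z_9$. The map is
\[
\big(V_1\cdot(x-\zeta_1)\cdot U_2\big)^2+c\,x\,(U_1V_2)^2,
\]
where $U_1,V_1,U_2,V_2$ are monic quadratics. It has degree $6$, while every almost bijective map on a polyhedron has degree at least $10$.
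\end{example}

The last construction writes the interlacing pair $A,B$ in the classical continued fraction coordinates of Routh and Stieltjes. Put $T_0=1$, $T_1=y$ and $T_{i+1}=yT_i-t_iT_{i-1}$, and define $\Psi_d$ by
\[
\Psi_d(t)(y^2)=T_d(y)^2+t_d\,T_{d-1}(y)^2 .
\]

\begin{lemma}[Recurrence Parametrization]\label{lem:rec}
The map $\Psi_d$ has degree $d$, sends $\R^d_{\ge0}$ onto $\C_d$, is injective on the open orthant, and has $\delta\le2^{d-1}$.
\end{lemma}

\begin{proof}
The right side is homogeneous of weight $2d$ when $y$ has weight $1$ and each $t_i$ has weight $2$. So the degree is at most $d$. The constant term is $(t_1t_3\cdots t_{d-1})^2$ for even $d$, and $t_d(t_1t_3\cdots t_{d-2})^2$ for odd $d$. So the degree is exactly $d$.

The monic pairs of degrees $d,d-1$ with real, strictly interlacing roots are exactly those produced by recurrences $T_{i+1}=(y-s_i)T_i-t_iT_{i-1}$ with real $s_i$ and positive $t_i$, and the recurrence is unique \cite{Wen}. By uniqueness, all $s_i$ vanish when the two root sets are symmetric about $0$. The symmetric pairs are those with $\{T_d,T_{d-1}\}=\{A(y^2),\,yB(y^2)\}$ for some $0<z_1<\dots<z_{d-1}$. Taking $c=t_d$ gives a bijection from the open orthant to $Z$, under which $\Psi_d$ becomes $\Theta$. The coefficient of $y^{d-2}$ in $T_d$ is $-(t_1+\dots+t_{d-1})$. So $t$ stays bounded when $(z,c)$ does, and Lemma \ref{lem:KS} gives surjectivity on the closed orthant.

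Now let $f$ be a generic complex polynomial, so that no preimage $t$ has a zero coordinate. Each preimage, with each of the two roots of $\gamma^2=-t_d$, gives a monic $h=T_d+\gamma T_{d-1}$ satisfying $(-1)^dh(y)h(-y)=f(y^2)$. There are at most $2^d$ such $h$. The even and odd parts of $h$ determine $\gamma,T_d,T_{d-1}$, and running the recurrence backwards then determines $t$. Hence $2\delta\le2^d$.
\end{proof}

\section{Combining the Bounds with the Constructions}\label{sec:combo}

We will use the estimate $l!\ge\mathrm e\,(l/\mathrm e)^l$, where $\mathrm e$ is Euler's number. Since $k\ge l-1$ and $2l\ge d$, it gives
\begin{equation}\label{eq:stirling}
2^k\,l!>(2l/\mathrm e)^l>(d/3)^l .
\end{equation}

\begin{proof}(Theorem \ref{thm:main})
For $\mu=1$ we have $j=0$. Lemma \ref{lem:bezout} and \eqref{eq:stirling} give $(pq)^l\ge p^kq^l>(d/3)^l$, which is the lower bound. The upper bound is Lemma \ref{lem:block}. Finally, $q(d,1)\ge d$ by Lemma \ref{lem:poly}, and both $\Phi_d$ and $\Psi_d$ attain this value.
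\end{proof}

\begin{proof}(Theorem \ref{thm:mult})
Inequality \eqref{eq:main} is Lemma \ref{lem:bezout}. For (a) we may assume $q\le d$. The left side of \eqref{eq:main} is then at most $(pq)^l(2d^2)^j$, so
\[
pq>\frac d3\,(2d^2)^{-j/l}.
\]
If $j=O(d/\log d)$, then $(2d^2)^{j/l}$ is bounded.

For (b), the left side of \eqref{eq:main} is at most $(pq)^d(2d)^j$. For $d\ge3$, \eqref{eq:stirling} therefore gives
\[
\log_2\mu\ge j\ge\frac d2\cdot\frac{\log(d/3)-2\log(pq)}{\log(2d)} .
\]
The last fraction tends to $1$ when $pq=d^{o(1)}$. Sharpness is Lemma \ref{lem:quad}.
\end{proof}

\begin{proof}(Theorem \ref{thm:inv})
By Lemmas \ref{lem:cover} and \ref{lem:rec}, it remains to find the algebraic degree of $\Phi_d$. A polynomial $f$ can be written as $(x-t)^2g+t'x$ exactly when $tf'(t)=f(t)$ and $t'=f'(t)$. For generic $f$, the first equation has $d$ distinct complex solutions, and each of them determines $t'$ and $g$. So each step of the recursion multiplies the algebraic degree by the current value of $d$. The maps $\Phi_0$ and $\Phi_1$ have algebraic degree $1$, which gives $d!!$.
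\end{proof}

\section{Conclusion}

For almost bijective parametrizations of $\C_d$, the degree of the domain times the degree of the map is at least of order $d$, and every division of this cost between the two can be realized up to a constant factor.

The proofs of the lower bounds apply somewhat more widely. They cover piecewise parametrizations by finitely many pairs $(\Omega,\Phi)$ of degrees at most $p,q$, with preimages counted over all pieces. One simply collects the fields $L_i$ of all the dominant maps. Also, the only property of $\C_d$ used for \eqref{eq:main} is that exactly one ordering with the prescribed signs of $u$ puts $f_*$ in the set. So \eqref{eq:main}, and with it $pq>d/3$ when $\mu=1$, also holds for the real-rooted polynomials (all $\eps_i<0$). For even $d$ it holds for the polynomials that are nonnegative on $\R$ (all $\eps_i>0$).

Three things are not determined here: the exact value of $q(d,p)$ for $p\ge2$, the best degrees when $\mu=2^{\theta d}$ with $0<\theta<1/2$, and the base of the exponential in Theorem \ref{thm:inv}, which for the orthant lies between $\sqrt{3/2}$ and $2$.

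\end{document}
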